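# Sharp Limits on Kernels Built from the Wasserstein Distance between Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Reininghaus, Huber, Bauer and Kwitt designed their scale-space kernel because the usual functions of the $p$-Wasserstein distance appeared not to be positive definite. They left a formal assessment open. We show that no nonconstant continuous function of this distance is conditionally positive definite, for any $p$, even on two-point diagrams and even after a stable kernel is added. We then measure the failure. A smooth function such as the Gaussian gives a difference of two kernels exactly when $p=1$ or $p=\infty$. For these two exponents, repairing a Gram matrix of $m$ diagrams with $n$ points can require a correction of trace $n^{\Theta(n)}m$, and the best modulus of stability of the two kernels is $\sqrt t\,(\log 1/t)^{\Theta(n)}$. For every other exponent and every $n\ge2$, the worst-case correction has order exactly $m^{3/2-3/(4n)}$.

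## 1. Introduction

Many kernels used in practice are functions of a distance. Persistence diagrams carry a standard family of distances, the Wasserstein distances $d_{W,p}$. The first candidates for a kernel on diagrams are therefore of the form $f(d_{W,p})$.

Reininghaus et al. [1, Appendix A] tested $f(t)=-t$ and $f(t)=e^{-\xi t}$ and found numerical counterexamples for several $p$. They constructed a different kernel $k_\sigma$, which is stable with respect to $d_{W,1}$, and asked for a formal assessment of the distance-based constructions.

Counterexamples for particular $f$ leave three possibilities open. Another $f$ might work. Adding a multiple of $k_\sigma$ might remove the negative eigenvalues. Or $f(d_{W,p})$ might be a difference of two kernels, which suffices for learning in a Kreĭn space.

**Contribution.** We rule out the first two possibilities for all $1\le p\le\infty$ (Theorem 8). For the third, we prove a dichotomy.

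- For $p\in\{1,\infty\}$, a decomposition exists on the space of all finite diagrams (Theorem 2). We determine how large and how unstable it must be, up to the constants in the exponents (Theorem 4).
- For $1<p<\infty$, no decomposition exists, even on two-point diagrams and even with unbounded or discontinuous kernels (Theorem 6). We find the exact growth rate of the negative spectrum (Theorem 7).

## 2. Related work

Earlier work falls into two groups: obstructions to positive definiteness, and methods that do without it.

In the first group, Turner and Spreemann [2] show that Wasserstein distances between diagrams are not of negative type, which concerns $f(t)=-t$. Feragen et al. [3] study exponential kernels on geodesic spaces. Bubenik and Wagner [4] for $p=\infty$, and Wagner [5] for $p>2$, exclude coarse embeddings into Hilbert space. Carrière and Bauer [6] study bi-Lipschitz embeddings. Coarse obstructions need diagrams of unbounded size, since $n$-point diagrams do embed coarsely [7].

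For $p>2$ and without the added kernel, Theorem 8 is close to classical results on normed spaces [8, 9]. For $p=\infty$, that special case follows from Misiewicz's theorem on $\ell_\infty^3$ [8]. For $1\le p\le2$, we know of no published result that excludes even $f(t)=e^{-t^\alpha}$ for all small $\alpha$.

In the second group, Padellini and Brutti [10] learn with exponentials of Wasserstein distances despite their indefiniteness. The usual framework for indefinite learning is a reproducing kernel Kreĭn space [11], which exists precisely for differences of two kernels [12]. Da Costa et al. [13] observe that this hypothesis is seldom checked, and give sufficient conditions on homogeneous spaces. To our knowledge, it has not been decided for persistence diagrams.

Our proofs use several known ideas. Curvature as an obstruction to Schur multipliers appears in [14]. Logarithmic Fourier bounds for polytopes are classical [15], as is the logarithmic norm of triangular truncation [16]. The upper bound in Theorem 7 adapts a packing argument of Matoušek [17]; see also [18]. The averaging in Theorem 8 is in the spirit of [9].

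## 3. Background

**Persistence diagrams.** As in [1], a diagram is a finite multiset of points $(b,d)$ with $b<d$. The distance $d_{W,p}$ is the least $\ell_p$-norm of the displacements in a matching. Displacements are measured in $\|\cdot\|_\infty$, and points may be matched to the diagonal.

We also write a point as $[s,h]$, with midpoint $s=(b+d)/2$ and height $h=(d-b)/2$. Its distance to the diagonal is $h$, and
$$\|[s,h]-[s',h']\|_\infty=|s-s'|+|h-h'|.$$
Let $\mathcal D$ be the set of all diagrams, $\mathcal D_n$ the set of those with at most $n$ points, and $\mathcal B_n\subset\mathcal D_n$ the set of those contained in $[0,1]^2$.

Throughout, $N=2n$. We represent a diagram in $\mathcal B_n$ by a list $x=(x_1,\dots,x_n)\in[0,1]^N$ of its points, padded with diagonal points. For arbitrary $x,y\in\mathbb R^N$ and $i,j\le N$, put
$$c_{ij}=\begin{cases}\|x_i-y_j\|_\infty& i,j\le n,\\ |h(x_i)|& i\le n<j,\\ |h(y_j)|& j\le n<i,\\ 0& i,j>n,\end{cases}\qquad D(x,y)=\min_{\pi\in S_N}\big\|(c_{i\pi(i)})_i\big\|_p. \tag{1}$$
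If $x,y$ represent $F,G$, then $D(x,y)=d_{W,p}(F,G)$.

**Kernels.** A *kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ maps into a Hilbert space. We put $d_k(x,y)=\|\Phi(x)-\Phi(y)\|$. A kernel on diagrams is *stable* if $d_k\le C\,d_{W,1}$. Stability with respect to any other $d_{W,p}$ implies this.

A symmetric function $K$ is *conditionally positive definite* (c.p.d.) if $\sum\alpha_i\alpha_jK(x_i,x_j)\ge0$ whenever $\sum\alpha_i=0$. It is *decomposable* if $K=k_+-k_-$ for two kernels $k_\pm$. For symmetric $K$, any *factorization* $K(x,y)=\langle\varphi(x),\psi(y)\rangle$ gives a decomposition with feature maps
$$\Phi_\pm=(\varphi\pm\psi)/2.\tag{2}$$
Every c.p.d. function is decomposable. Indeed, $K(x,y)-K(x,x_0)-K(x_0,y)+K(x_0,x_0)$ is a kernel, and the remainder has finite rank.

**Lemma 1.** *Let $X_1\subset X_2\subset\cdots$. If a symmetric function $K$ has a factorization by bounded maps on each $X_i$, then it is decomposable on $\bigcup X_i$.*

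*Proof.* Let $\varphi_i,\psi_i$ be these maps, bounded by $\gamma_i\ge1$, and put $w_i=2^{-i}/\gamma_i$. We use a direct sum of Hilbert spaces indexed by pairs $(i,j)$. If $x$ first appears in $X_i$, give $\varphi(x)$ the components $(w_j/w_i)\varphi_{\max(i,j)}(x)$ at $(i,j)$, for all $j$. If $y$ first appears in $X_j$, give $\psi(y)$ the components $(w_i/w_j)\psi_{\max(i,j)}(y)$ at $(i,j)$, for all $i$. Both vectors have finite norm. They share one index, so their inner product is $K(x,y)$. ∎

**Negative mass.** For a symmetric matrix $A$, let $\nu(A)$ be the sum of the absolute values of its negative eigenvalues. This is the least trace of a positive semidefinite $E$ such that $A+E$ is positive semidefinite. In terms of the trace norm,
$$\nu(A)=\tfrac12\big(\|A\|_*-\operatorname{tr}A\big).\tag{3}$$
The trace norm is dual to the operator norm and does not increase on passing to a submatrix. For $m\times m$ matrices,
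$$\big\|[\langle\varphi_i,\psi_j\rangle]\big\|_*\le m\,\max_i\|\varphi_i\|\,\max_j\|\psi_j\|.\tag{4}$$

## 4. Functions of the Wasserstein distance

**Definition 1.** A *profile* is a continuous function $f\colon[0,\infty)\to\mathbb R$. It is *regular* if it is $C^2$, has bounded second derivative, and is not constant on any interval $[0,\varepsilon]$. We put
$$K_{f,p}(F,G)=f\big(d_{W,p}(F,G)\big),\qquad \nu_n(m)=\sup_{F_1,\dots,F_m\in\mathcal B_n}\nu\big([K_{f,p}(F_i,F_j)]\big).$$

The profiles $-t$, $-t^2$, $e^{-\xi t}$ and $e^{-\xi t^2}$, with $\xi>0$, are regular.

The distance has a crease where two matchings tie. This crease is flat for $p\in\{1,\infty\}$ and can be curved otherwise. In this section we

1. decompose $K_{f,p}$ in the flat case and bound the cost from both sides,
2. show that a curved crease prevents any decomposition, and
3. exclude positive definiteness for every $p$.

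### 4.1. The exponents $p=1$ and $p=\infty$

In this subsection, $c$ and $C$ denote positive constants that depend only on $f$.

**Theorem 2.** *Let $p\in\{1,\infty\}$ and let $f$ be regular. Then $K_{f,p}$ is decomposable on $\mathcal D$. For $n\ge2$ we have $\nu_n(m)\le n^{Cn}m$, and on $\mathcal B_n$ there is a decomposition with*
$$d_{k_\pm}(F,G)\le C_n\sqrt t\,\ln^{2n}(2+1/t),\qquad t=d_{W,p}(F,G).\tag{5}$$

*Proof.* Appendix A extends $f\circ D$ from $[0,1]^{4n}$ to a continuous, compactly supported function $\kappa$ on $\mathbb R^{4n}$. It shows that the measure $d\mu=(2\pi)^{-4n}|\hat\kappa|\,d\omega$ satisfies
$$\mu\{\|\omega\|_\infty\le1\}\le n^{Cn},\qquad \mu\{2^{j-1}<\|\omega\|_\infty\le2^j\}\le n^{Cn}\,2^{-j}j^{4n}\quad(j\ge1).\tag{6}$$
Summing over $j$ and enlarging $C$, the total mass of $\mu$ is at most $n^{Cn}$.

Write $\omega=(\xi,\xi')$ and regard $L_2(\mu;\mathbb C)$ as a real Hilbert space. Fourier inversion gives $\kappa(x,y)=\langle\varphi(x),\psi(y)\rangle$ with
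$$\varphi(x)=e^{i\xi\cdot x},\qquad \psi(y)=e^{-i\xi'\cdot y}\,\overline{\hat\kappa}/|\hat\kappa|.$$
The bound on $\nu_n(m)$ follows from (4). Translating and scaling gives a bounded factorization on the diagrams with at most $j$ points in $[-j,j]^2$, for each $j$. Lemma 1 then gives decomposability on $\mathcal D$.

We turn to (5). If $\|x-x'\|_\infty\le t$, then (6) yields
$$\|\varphi(x)-\varphi(x')\|^2\le\int\min(4,t^2\|\omega\|_1^2)\,d\mu\le C_n\,t\ln^{4n}(2+1/t).$$
The same holds for $\psi$. It remains to make both maps independent of the list that represents a diagram.

For a function $\phi$ of such a list, let
$$E_i\phi(x)=\phi(x)-\phi(\dots,\bar x_i,\dots)+\phi(\dots,0,\dots),$$
where the $i$th point is replaced first by its projection $\bar x_i$ onto the diagonal and then by the origin. The operators $E_i$ commute, and $E_i\phi$ does not change when $x_i$ moves along the diagonal.

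Apply $E_1\cdots E_n$ to $\varphi$ and to $\psi$, and average each over all orderings of the list. The resulting maps depend only on the diagram. Their moduli of continuity grow by a factor of at most $3^n$. They still factor $K_{f,p}$, because these operations leave $f\circ D$ unchanged in either variable.

Finally, take an optimal matching of $F$ and $G$, and let $F'\subset F$ and $G'\subset G$ be the points matched to each other. Each of the pairs $(F,F')$, $(F',G')$, $(G',G)$ has representing lists at $\ell_\infty$-distance at most $t$. The triangle inequality and (2) give (5). ∎

One may ask whether a better decomposition avoids the factor $n^{Cn}$, or is stable like $k_\sigma$. To show that it cannot, we make the distance compute a maximum.

**Lemma 3.** *Let $p\in\{1,\infty\}$, $0<r<1/10$ and $0<\varepsilon\le r/(4n^2)$. There are diagrams $F_\alpha,G_\beta\in\mathcal B_n$, indexed by $\alpha,\beta\in[0,\varepsilon]^{n-1}$, such that*
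$$d_{W,p}(F_\alpha,G_\beta)=r\mp\max_i(\alpha_i+\beta_i),$$
*with the minus sign for $p=1$ and the plus sign for $p=\infty$. Changing one parameter by $\delta$ moves the diagram by at most $\delta$ in $d_{W,1}$.*

*Proof.* We use birth–death coordinates relative to $(1/4,3/4)$. Put $\ell=r/(4n)$, so that $n\varepsilon\le\ell$. All points below have height greater than $1/5$, and the matchings we exhibit cost less than $1/5$. The diagonal therefore plays no role.

For $p=\infty$, let $F_\alpha$ and $G_\beta$ consist of the points $(-r/2+i\ell-\alpha_i,0)$ and $(r/2+i\ell+\beta_i,0)$, respectively, for $1\le i<n$. On a line the order-preserving matching is optimal, which gives the claim.

For $p=1$, put $\bar\alpha=\frac12\sum\alpha_i$ and $\bar\beta=\frac12\sum\beta_i$. Let $F_\alpha=\{P_0,\dots,P_{n-1}\}$ and $G_\beta=\{Q_0,\dots,Q_{n-1}\}$, where
$$P_0=(-r/2+\bar\alpha,\,0),\quad Q_0=(r/2-\bar\beta,\,0),\quad P_i=(\alpha_i/2,\,i\ell),\quad Q_i=(-\beta_i/2,\,i\ell).$$
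For $i\ge1$, the distances $P_iQ_i$, $P_0Q_i$ and $P_iQ_0$ are
$$(\alpha_i+\beta_i)/2,\qquad r/2-\bar\alpha-\beta_i/2,\qquad r/2-\bar\beta-\alpha_i/2.$$
The identity matching costs $r$. The transposition of $0$ and $i$ costs $r-\alpha_i-\beta_i$. Any other matching contains a pair $P_iQ_j$ with $i,j\ge1$ and $i\ne j$, which costs at least $\ell$. Its pairs involving $P_0$ or $Q_0$ cost at least $r-n\varepsilon$ together. Its total cost is thus at least $r$.

The last assertion can be read off from the coordinates. ∎

**Theorem 4.** *Let $p\in\{1,\infty\}$ and let $f$ be regular.*

1. *For all large $n$, $\ \sup_m\nu_n(m)/m\ge(cn)^n$.*
2. *Let $n\ge4$. If a decomposition on $\mathcal B_n$ satisfies (5) with an exponent $\gamma$ in place of $2n$, then $\gamma\ge(n-3)/2$.*

*Proof.* Choose $r\in(0,1/10)$ with $f'(r)\ne0$. Put $\varepsilon=\varepsilon_0/n^2$, where $\varepsilon_0\le r/4$ is so small that $|f'|\ge c$ on $[r-2\varepsilon_0,r+2\varepsilon_0]$. Fix an integer $M\ge2$ and let $\delta=\varepsilon/M$.

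For $a,b\in\{1,\dots,M\}^{n-3}$ and $e\in\{0,1\}$, let $F_a^e$ and $G_b^e$ be the diagrams of Lemma 3 with
$$\alpha=\delta\,(a_1,\dots,a_{n-3},\,M,\,M-1+e),\qquad \beta=\delta\,(M-b_1,\dots,M-b_{n-3},\,0,\,e).$$
The maximum of $\alpha_i+\beta_i$ over $i\le n-2$ equals $\delta M$ if $a_i\le b_i$ for all $i$. Otherwise it is at least $\delta(M+1)$. The last coordinate raises this maximum only in the first case, and only when both superscripts are $1$. Writing $K=K_{f,p}$, we obtain
$$K(F^1_a,G^1_b)-K(F^1_a,G^0_b)-K(F^0_a,G^1_b)+K(F^0_a,G^0_b)=\vartheta\prod_{i=1}^{n-3}\mathbf 1[a_i\le b_i],\tag{7}$$
where $\vartheta=f(r\mp\delta(M+1))-f(r\mp\delta M)$ satisfies $|\vartheta|\ge c\delta$.

The $M\times M$ triangular matrix of ones has singular values $1/\big(2\sin\frac{(2i-1)\pi}{4M+2}\big)\ge M/(\pi i)$. The trace norm is multiplicative under tensor products. With $m=M^{n-3}$, the matrix (7) therefore has trace norm at least
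$$c\,\delta\,m\,(\pi^{-1}\ln M)^{n-3}.\tag{8}$$

For the first claim, take $M=2^n$. One of the four matrices on the left of (7) has trace norm at least a quarter of (8), hence at least $(c'n)^nm$. It is a submatrix of a Gram matrix of size $2m$ and trace $2mf(0)$. Now apply (3).

For the second claim, write the left side of (7) as the difference, over the two signs, of
$$\langle\Phi_\pm(F_a^1)-\Phi_\pm(F_a^0),\ \Phi_\pm(G_b^1)-\Phi_\pm(G_b^0)\rangle.$$
By (4), its trace norm is $O(m\,\delta\ln^{2\gamma}M)$ as $M\to\infty$. Comparison with (8) gives $2\gamma\ge n-3$. ∎

### 4.2. The exponents $1<p<\infty$

Here $n\ge2$ is fixed, and constants may depend on everything except $m$ and $\lambda$. We first construct a crease that is curved in all $N-1$ of its directions.

**Lemma 5.** *Let $1<p<\infty$ and $r>0$. There are continuous families $F_x,G_y\in\mathcal D_n$, for $x$ and $y$ near points $x^0,y^0\in\mathbb R^N$, with the following property. Writing $x-y=(u,t)\in\mathbb R^{N-1}\times\mathbb R$, we have all $u_i>0$ and*
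$$d_{W,p}(F_x,G_y)^p=A(u)+\min\big(0,\,t-\theta(u)\big),\qquad A=\sum_{i\text{ odd}}u_i^p,\quad \theta=\sum_i(-1)^{i+1}u_i^p.\tag{9}$$
*At $(u^0,t^0)=x^0-y^0$ we have $A(u^0)=r^p$ and $t^0=\theta(u^0)$. For small $r$, the diagrams lie in $\mathcal B_n$.*

*Proof.* Place points $z_1,\dots,z_N$ at height $1$ with increasing midpoints. Let the successive gaps be $a,1,a,\dots,1,a$, where $a^p=1+1/n$. Let $F$ consist of the odd-numbered points and $G$ of the even-numbered ones. Call the edge $z_iz_{i+1}$ odd or even according to $i$.

We measure a matching by its sum of $p$th powers. Two matchings cost $n+1$. The first uses the odd edges. The second uses the even edges and sends $z_1,z_N$ to the diagonal.

All other matchings cost strictly more. A matching with $j$ off-diagonal pairs costs at least $j+2(n-j)$, which exceeds $n+1$ if $j\le n-2$. For $j=n-1$, equality forces the even edges. For $j=n$, strict convexity of $|\cdot|^p$ makes the order-preserving matching the unique optimum.

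Now raise the points of $G$ to height $1+\varepsilon$. Adjust the midpoints so that the even edges keep length $1$ and the odd edges have length $a_\varepsilon$, where $na_\varepsilon^p=n+(1+\varepsilon)^p$. The two matchings still tie, and for small $\varepsilon>0$ all others remain strictly worse. Scale so that the distance is $r$. If $r$ is small, translate along the diagonal into $(0,1)^2$.

Write $z_i=(b_i,d_i)$. Odd edges go up and even edges go down. Near this configuration, the edge lengths are therefore
$$u_i=d_{i+1}-d_i\quad(i\text{ odd}),\qquad u_i=b_{i+1}-b_i\quad(i\text{ even}).$$
For $i<N$, put $(x_i,y_i)=(-d_i,-d_{i+1})$ if $i$ is odd and $(x_i,y_i)=(b_{i+1},b_i)$ if $i$ is even. Put $(x_N,y_N)=(h(z_1)^p,-h(z_N)^p)$. Then $x$ and $y$ are local coordinates for $F$ and $G$. The two matchings cost $A$ and $A-\theta+t$, which gives (9). ∎

**Theorem 6.** *Let $1<p<\infty$, and let the profile $f$ be nonconstant in every neighbourhood of some $r>0$. For small $\rho>0$, let $U$ and $V$ be the cubes centred at $x^0$ and $y^0$ with sides $2\rho$ and $\rho$. If $x^{(1)},\dots,x^{(m)}\in U$ and $y^{(1)},\dots,y^{(m)}\in V$ are independent and uniform, then for large $m$*
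$$\mathbb E\,\big\|[K_{f,p}(F_{x^{(i)}},G_{y^{(j)}})]\big\|_*\ge c\,m^{3/2-3/(4n)}.\tag{10}$$
*Moreover, $K_{f,p}$ is not decomposable on $\mathcal D_2$ for any nonconstant profile $f$.*

*Proof.* Put $g(\tau)=f(\tau^{1/p})$. By (9), $K_{f,p}(F_x,G_y)=\kappa(x-y)$, where
$$\kappa(u,t)=g\big(A(u)+\min(0,t-\theta(u))\big).$$

*Step 1: a test function.* Consider smooth products $\chi(u)=\prod\chi_i(u_i)$ supported in a small open cube $Q$ around $u^0$. Let
$$H(v)=\int\chi(u)\,g(A(u)+v)\,du.$$
Using $u_1^p$ as an integration variable shows that $H$ is smooth near $0$, with
$$H'(0)=-\int g(A(u))\,\partial_1\big(\chi/(pu_1^{p-1})\big)\,du.$$
If this vanished for all such $\chi$, then $\partial_1(g\circ A)=0$ on $Q$ in the sense of distributions. Then $f$ would be constant near $r$. We may thus fix $\chi$ with $H'(0)\neq0$.

Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(N-2)}(0)=-1$, and put $\eta=\zeta^{(N)}$. Then $\int\eta=0$ and $\int_{-\infty}^0v\,\eta(v)\,dv=1$. Define
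$$T_\lambda(u,t)=\chi(u)\,\eta\big(\lambda(t-\theta(u))\big).$$
Substituting $v=\lambda(t-\theta(u))$ gives
$$\int\kappa\,T_\lambda=\frac1\lambda\int_{-\infty}^0\big(H(v/\lambda)-H(0)\big)\eta(v)\,dv=\frac{H'(0)}{\lambda^2}+O(\lambda^{-3}).\tag{11}$$
If $Q$ was chosen small enough and $\lambda$ is large, then $V+\operatorname{supp}T_\lambda\subset U$.

*Step 2: sampling.* Put $\lambda=\lceil m^{1/N}\rceil/\rho$, and tile $U$ and $V$ by cells of side $1/\lambda$. Keep only the first sample in each occupied cell, obtaining sets $X\subset U$ and $Y\subset V$. Appendix B shows that, for any sets with at most one point per cell,
$$\big\|[T_\lambda(x-y)]_{x\in X,\,y\in Y}\big\|_{\mathrm{op}}\le C\lambda^{(N-1)/2}.\tag{12}$$

There are $O(m)$ cells. So the probabilities $q_U,q_V$ that a given cell of $U$ or $V$ is occupied are bounded below. A retained point is uniform in its cell, and $X$ and $Y$ are independent. Hence
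$$\mathbb E\sum_{x\in X,\,y\in Y}(\kappa T_\lambda)(x-y)=q_Uq_V\,\lambda^{2N}\operatorname{vol}(V)\int\kappa\,T_\lambda.$$
By (11), this has absolute value at least $c\lambda^{2N-2}$. By (12) and duality, the expected trace norm is at least $c\lambda^{3(N-1)/2}$. This proves (10).

*Step 3: no decomposition.* A nonconstant profile fails to be locally constant at some $r>0$. Take $n=2$, suppose that $K_{f,p}=k_+-k_-$, and put $q(F)=k_+(F,F)+k_-(F,F)$. The sets
$$\{w:\ q(F_{x^0+w})+q(G_{y^0+w})\le L\},\qquad L=1,2,\dots,$$
cover a neighbourhood of $0$. By Baire's theorem, one of them is dense in an open cube $O$.

By (4) and continuity of $K_{f,p}$, every $m\times m$ matrix $[\kappa(x^{(i)}-y^{(j)})]$ with $x^{(i)}\in x^0+O$ and $y^{(j)}\in y^0+O$ has trace norm at most $Lm$. Shifting both $x^0$ and $y^0$ by the centre of $O$ does not affect (10). For small $\rho$, that bound gives trace norms at least $c\,m^{9/8}$, a contradiction. ∎

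The random data in Theorem 6 are already the worst case.

**Theorem 7.** *If $1<p<\infty$, $n\ge2$ and $f$ is regular, then $\nu_n(m)=\Theta\big(m^{3/2-3/(4n)}\big)$ as $m\to\infty$.*

*Proof.* Regularity allows $r$ to be so small that the diagrams in (10) lie in $\mathcal B_n$. The matrix in (10) is a submatrix of a Gram matrix of size $2m$ and trace $2mf(0)$. The exponent exceeds $1$, and $\nu_n$ is nondecreasing by eigenvalue interlacing, so (3) gives the lower bound. The upper bound is proved in Appendix C. ∎

### 4.3. No profile gives a kernel

Taking $k=0$ in the next theorem answers the question of [1].

**Theorem 8.** *Let $1\le p\le\infty$, let $f$ be a profile, and let $k$ be a stable kernel. If $K=K_{f,p}+k$ is c.p.d. on $\mathcal D_2$, then $f$ is constant.*

*Proof.* The hypothesis makes $K_{f,p}$ decomposable, so Theorem 6 covers $1<p<\infty$. Let $p\in\{1,\infty\}$. Since $K$ is continuous, $\langle\mu,\mu'\rangle=\iint K\,d\mu\,d\mu'$ is positive semidefinite on compactly supported signed measures of total mass zero.

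We use one of the two points to smooth $f$. Let $Z,Z'$ be independent and uniform on $[0,\rho]^2$, and put $R=\|Z-Z'\|_\infty$. Then
$$\Pr(R\le t)=(2t/\rho-t^2/\rho^2)^2\qquad(0\le t\le\rho).\tag{13}$$
Put $g(t)=\mathbb Ef(t+R)$ if $p=1$, and $g(t)=\mathbb Ef(\max(t,R))$ if $p=\infty$. As $\rho\to0$, $g$ tends to $f$ pointwise. So it suffices to show that $g$ is constant.

Fix $h>0$. For $|s|\le3h$ and $h\le h'\le2h$, let $\mu_{s,h'}$ be the law of the diagram $\{[s,h'],\,z+Z\}$. Here $z$ is so far from the diagonal that the second points of two such diagrams are always matched to each other. Integrating $K_{f,p}$ against two of these measures gives $g$ of the distance between the one-point diagrams.

*The case $p=1$.* By (13), the density of $R$ is Lipschitz on $\mathbb R$, so $g$ is $C^1$ on $[0,\infty)$. The distance between $\{[s,h]\}$ and $\{[s',h']\}$ is
$$|h-h'|+\min\big(|s-s'|,\,2\min(h,h')\big).$$
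Let $\beta_s=\mu_{s,h+\varepsilon}-\mu_{s,h}$ and $\tau=|s-s'|$. By stability, $k$ contributes $O(\varepsilon^2)$ to $\langle\beta_s,\beta_{s'}\rangle$. Thus
$$\langle\beta_s,\beta_{s'}\rangle=g(\min(\tau,2h))+g(\min(\tau,2h+2\varepsilon))-2g(\varepsilon+\min(\tau,2h))+O(\varepsilon^2).$$
Divide by $2\varepsilon$ and let $\varepsilon\downarrow0$. The limit $q(|s-s'|)$, where
$$q(\tau)=-g'(\tau)\,\mathbf 1[\tau\le2h],$$
is a kernel on $[-3h,3h]$. Cauchy–Schwarz gives
$$|q(2h)-q(2h+\tau)|^2\le2q(0)\big(q(0)-q(\tau)\big).$$
Letting $\tau\downarrow0$ yields $g'(2h)=0$. Since $h$ was arbitrary, $g$ is constant.

*The case $p=\infty$.* The distance between $\{[s,h]\}$ and $\{[s',h]\}$ is $\min(|s-s'|,h)$. Let $\beta_s=\mu_{s+\varepsilon,h}-\mu_{s,h}$. By (13), $g(0)-g(\varepsilon)=O(\varepsilon^2)$. Together with stability, this gives
$$\langle\beta_s,\beta_s\rangle=O(\varepsilon^2),\qquad \langle\beta_0,\beta_h\rangle=g(h)-g(h-\varepsilon)+O(\varepsilon^2).$$
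By Cauchy–Schwarz, the left derivative of $g$ vanishes at every $h>0$. Since $g$ is continuous, it is constant. ∎

## 5. Comparison to the scale-space kernel

The table collects the results for a regular profile. The two kernels in the third row are taken on $\mathcal B_n$.

| | $k_\sigma$ of [1] | $K_{f,p}$, $p\in\{1,\infty\}$ | $K_{f,p}$, $1<p<\infty$ |
|---|---|---|---|
| c.p.d. on $\mathcal D_2$ | yes | no | no |
| decomposable on $\mathcal D$ | yes | yes | no |
| stability of $k_\pm$ | Lipschitz | $\sqrt t\,(\log1/t)^{\Theta(n)}$ at best | no decomposition |
| negative mass per diagram, $m\to\infty$ | $0$ | $n^{\Theta(n)}$ | $\Theta(m^{1/2-3/(4n)})$ |

The last row is the amount by which clipping negative eigenvalues raises the average diagonal entry of a worst-case Gram matrix. For $1<p<\infty$, it diverges in expectation even for samples from two fixed distributions of two-point diagrams.

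Appendix C also shows that $K_{f,p}$ is decomposable on $\mathcal D_1$ for every $p$. With Theorems 2 and 6, this gives a complete classification.

**Corollary 9.** *For regular $f$ and $n\ge1$, $K_{f,p}$ is decomposable on $\mathcal D_n$ if and only if $n=1$ or $p\in\{1,\infty\}$.*

## 6. Conclusion

The decision in [1] to construct a new feature map was necessary: no nonconstant continuous function of a Wasserstein distance is a kernel, and no stable kernel repairs one. Kreĭn space methods remain available for exactly two exponents. There, the decomposition is superexponentially large in the number of points and cannot be stable.

We have not determined the constants in the exponents in Theorems 2 and 4, nor whether some nonconstant profile gives a kernel on one-point diagrams. All results use the ground norm $\|\cdot\|_\infty$ of [1]. The proof of Theorem 2 depends on this norm being polygonal, so other ground norms need separate treatment.

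## Appendix

### A. The Fourier estimate (6)

Let $p\in\{1,\infty\}$ and $J=4n$. We work in the cube $[-1,2]^J$, where $D\le3n$.

**Linear pieces.** Consider the $O(n^2)$ linear forms $0$, $\pm h(x_i)$, $\pm h(y_j)$ and the coordinates of $\pm(x_i-y_j)$. Ordering their values divides the cube into $n^{O(n)}$ full-dimensional cells, since these are cells of an arrangement of $O(n^4)$ hyperplanes in $\mathbb R^{4n}$. Each cell is defined by $O(n^2)$ inequalities. On each cell every $c_{ij}$ is linear, and for $p=\infty$ so is $D$. In that case put $\tilde D=D$.

For $p=1$, replace $c_{ij}$ by $\tilde c_{ij}=c_{ij}+\varepsilon_{ij}$, where the $\varepsilon_{ij}>0$ are small and linearly independent over $\mathbb Q$. Let $\tilde D$ be the resulting minimum in (1). Fix a cell. For a permutation $\pi$, give the complete directed graph on $\{1,\dots,N\}$ the weights
$$w_{ij}=\tilde c_{i\pi(j)}-\tilde c_{j\pi(j)}\qquad(i\ne j).$$
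The weight of a cycle is the change in cost under the corresponding reassignment. Thus $\pi$ is optimal exactly when no cycle is negative.

For a spanning tree $\mathcal T$ directed away from vertex $1$, let $\phi_j$ be the weight of the tree path to $j$. The $O(n^2)$ affine inequalities
$$\phi_j\le\phi_i+w_{ij}\qquad(i\ne j)$$
hold exactly when $\pi$ is optimal and $\mathcal T$ is a shortest-path tree.

The costs of two distinct permutations differ by an affine function with nonzero constant term. So do the weights of two distinct simple paths from vertex $1$, because $\varepsilon_{i\pi(j)}$ occurs only in $w_{ij}$. Almost every point therefore satisfies the inequalities for exactly one pair $(\pi,\mathcal T)$. There are at most $N!\,N^N$ such pairs.

For both values of $p$, we have tiled the cube by $n^{O(n)}$ polytopes with $O(n^2)$ facets. On each, $\tilde D$ is affine, with partial derivatives bounded by $1$. The barycentric subdivision of a $J$-dimensional polytope with $M$ facets has at most $M^J$ maximal simplices. So the cube is tiled by $n^{O(n)}$ simplices $S$, on each of which $\tilde D$ equals an affine function $\ell_S$.

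**One simplex.** We claim that every axis-parallel cube $B$ of side $2^{j+1}$, with $j\ge1$, satisfies
$$\int_B|\widehat{\mathbf 1_S}|\le n^{O(n)}j^{J}.\tag{14}$$
An affine change of variables reduces this to the standard simplex and a cube of side $O(n2^j)$.

For the standard simplex, the Hermite–Genocchi formula identifies $|\widehat{\mathbf 1_S}(\omega)|$ with the modulus of the divided difference of $e^{-it}$ at the nodes $0,\omega_1,\dots,\omega_J$. If $g_1,\dots,g_J$ are the gaps between the sorted nodes, this modulus is at most
$$2^J\prod_i\min(1,1/g_i).$$
We prove this by induction on the number of nodes. If the nodes span a length at most $1$, use the fact that all divided differences of $e^{-it}$ have modulus at most $1$. Otherwise, apply the recursion that removes the first or the last node. Its denominator is at least $1$ and at least the omitted gap.

For each of the $(J+1)!$ orderings of the nodes, the gaps are linear coordinates with Jacobian $\pm1$. Each ranges over an interval of length $O(n2^j)$. Integration gives (14).

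**Summation.** Extend $f|_{[0,3n+1]}$ to a compactly supported function $f_0$ on $\mathbb R$ with $\|f_0\|_{H^2}\le Cn^3$. Then $\int(1+|\tau|)|\hat f_0(\tau)|\,d\tau\le Cn^3$. Let $\chi$ be a product of $J$ copies of a fixed smooth cutoff, with values in $[0,1]$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$.

The function $\tilde\kappa=\chi\cdot f(\tilde D)$ is Lipschitz, so
$$\partial_i\tilde\kappa=\sum_S\mathbf 1_S\;\partial_i\big(\chi\cdot f_0(\ell_S)\big).$$
Both $f_0(\ell_S)$ and $f_0'(\ell_S)$ are mixtures of characters with total weight at most $Cn^3$. Hence the Fourier transform of $\partial_i(\chi f_0(\ell_S))$ has $L_1$-norm at most $C^n$. Since (14) holds for all translates of $B$, convolution and summation over $S$ and $i$ give
$$\int_{\|\omega\|_\infty\le2^j}\|\omega\|_1\,|\hat{\tilde\kappa}(\omega)|\,d\omega\le n^{Cn}j^{4n}.$$
As the $\varepsilon_{ij}$ tend to $0$, $\tilde\kappa$ converges uniformly to $\kappa=\chi\cdot f(D)$, so the same bound holds for $\kappa$. This gives the second part of (6). The first part follows from $|\hat\kappa|\le3^J\sup|\kappa|$.

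### B. The operator norm (12)

We use van der Corput's lemma [19, Ch. VIII]: if $\phi$ is smooth and real, and $|\phi''|\ge\Lambda$ on an interval containing the support of $\chi_0\in C_c^\infty$, then $|\int\chi_0e^{i\phi}|\le C\Lambda^{-1/2}\|\chi_0'\|_1$.

Since $\theta$ is a sum of functions of one variable,
$$\hat T_\lambda(\xi,\tau)=\lambda^{-1}\hat\eta(\tau/\lambda)\prod_{j=1}^{N-1}\int\chi_j(u)\,e^{-i(\xi_ju\pm\tau u^p)}\,du.$$
The second derivative of $u^p$ is bounded away from zero on each support, because $p>1$. So each integral is $O(|\tau|^{-1/2})$, uniformly in $\xi_j$. Also $|\hat\eta(v)|\le C|v|^{(N-1)/2}$, because $\hat\eta$ is bounded and vanishes to order $N$ at $0$. Hence
$$|\hat T_\lambda|\le C\lambda^{-(N+1)/2}.$$

Put $W(\omega)=\prod_{j=1}^N(1+\omega_j^2/\lambda^2)^{-1}$. Then $\hat T_\lambda/W$ is the Fourier transform of $\prod_j(1-\lambda^{-2}\partial_j^2)T_\lambda$. This is a sum of a bounded number of terms
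$$\lambda^{-a}\,\tilde\chi(u)\,\eta^{(b)}\big(\lambda(t-\theta(u))\big),$$
where $a,b\ge0$ and $\tilde\chi$ is a product independent of $\lambda$. The preceding estimate applies to each term. Therefore $|\hat T_\lambda|\le C\lambda^{-(N+1)/2}W$.

If $X$ has at most one point per cell, the Schur test gives
$$\int\Big|\sum_{x\in X}\alpha_xe^{i\omega\cdot x}\Big|^2W(\omega)\,d\omega=(\pi\lambda)^N\sum_{x,x'\in X}\alpha_x\bar\alpha_{x'}e^{-\lambda\|x-x'\|_1}\le C\lambda^N\|\alpha\|_2^2.$$
The same holds for $Y$. Fourier inversion and Cauchy–Schwarz now yield
$$\Big|\sum_{x,y}\alpha_x\beta_yT_\lambda(x-y)\Big|\le C\lambda^{N-(N+1)/2}\|\alpha\|_2\|\beta\|_2,$$
which is (12).

### C. Upper bounds for every $p$

Let $f$ be regular. The cost $D_\pi(x,y)$ of each permutation in (1) is convex and Lipschitz in $x$. So are
$$P_1=\sum_\pi D_\pi,\qquad P_2=\max_\pi\sum_{\pi'\ne\pi}D_{\pi'},$$
and $D=P_1-P_2$.

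**One-point diagrams.** Let $n=1$, and let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ on $[0,1]^2$. The gradient of a convex Lipschitz function is bounded and has locally bounded variation, with bounds controlled by the Lipschitz constant. Hence the gradients of $\psi_y=\chi\cdot f(D(\cdot,y))$ are bounded in $L_\infty\cap BV$, uniformly for $y\in[0,1]^2$. It follows that
$$\|\nabla\psi_y(\cdot+w)-\nabla\psi_y\|_2^2\le C|w|.$$
So the $\psi_y$ are bounded in the Sobolev space $H^{5/4}(\mathbb R^2)$, on which point evaluations are uniformly bounded. Writing $\psi_y(x)$ as an inner product gives a bounded factorization on $\mathcal B_1$. Translation, scaling and Lemma 1 give decomposability on $\mathcal D_1$.

**The upper bound in Theorem 7.** We use two published results.

- The real exponential field is o-minimal [20]. Consequently [21], for a set $S\subset\mathbb R^N\times\mathbb R^e$ definable in it and any $z_1,\dots,z_l\in\mathbb R^e$, the vector $(\mathbf 1_S(x,z_i))_i$ takes at most $C_Sl^N$ values as $x$ varies.
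- Haussler's packing lemma [22, Lemma 5.14]: suppose that a family of subsets of a finite set $Z$ induces at most $Cl^N$ subsets on any $l$ elements, where $N\ge2$. Then any subfamily whose members differ pairwise in more than $\delta|Z|$ elements has at most $C'\delta^{-N}$ members, with $C'$ depending only on $C$ and $N$.

Let $y^{(1)},\dots,y^{(m)}$ represent diagrams in $\mathcal B_n$, and let $0<\delta<1$. For $a=1,2$, let $v_a(x,y)$ be the subgradient of $P_a(\cdot,y)$ at $x$ of least Euclidean norm. The map $V=(x,v_1,v_2)$ is definable, and for $x\in[0,1]^N$ its values lie in a cube $[-C_0,C_0]^{3N}$. Put
$$Z=\{1,\dots,m\}\times\{1,\dots,3N\}\times\big(\delta\mathbb Z\cap[-C_0,C_0]\big),\qquad S_x=\{(j,i,\tau)\in Z: V_i(x,y^{(j)})>\tau\}.$$

By the two results, there are $O(\delta^{-N})$ centres such that every $x\in[0,1]^N$ has a centre $x'$ with $|S_x\triangle S_{x'}|\le\delta|Z|=O(m)$. Two numbers in $[-C_0,C_0]$ at distance $t$ are separated by at least $t/\delta-1$ thresholds. Hence
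$$\sum_j\|V(x,y^{(j)})-V(x',y^{(j)})\|_1\le C\delta m.\tag{15}$$
In particular, $|x-x'|\le C\delta$. By convexity, the errors
$$e_a=P_a(x,y)-P_a(x',y)-v_a(x',y)\cdot(x-x')$$
satisfy $0\le e_a\le(v_a(x,y)-v_a(x',y))\cdot(x-x')$. Since $v_a$ is bounded, (15) gives $\sum_je_a(x,y^{(j)})^2\le C\delta^3m$.

Approximate each entry $f(D(x,y))$ of the Gram matrix by
$$f(D(x',y))+f'(D(x',y))\,(v_1-v_2)(x',y)\cdot(x-x').$$
The error in an entry is $O(e_1+e_2+\delta^2)$, so the squared Frobenius error is $O(\delta^3m^2)$. The rows assigned to one centre span a space of dimension at most $N+1$, so the approximation has rank $O(\delta^{-N})$.

Take $\delta$ of order $l^{-1/N}$. The singular values of the Gram matrix then satisfy
$$l\,s_{2l}^2\le\sum_{i>l}s_i^2\le Cm^2l^{-3/N}.$$
Together with $s_1\le Cm$, this gives $s_l\le Cm\,l^{-1/2-3/(4n)}$ for all $l$. For $n\ge2$, summing over $l\le m$ yields $\nu_n(m)\le Cm^{3/2-3/(4n)}$.
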